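# The Exact Capacity of Stop-Learning with Two-State Synapses on Random Patterns, and Its Optimality Among Order-Preserving Local Rules

Claude

*Autonomous unpublished manuscript*

Stochastic two-state synapses can learn a classification task if they are modified only when the neuron responds incorrectly, provided there are enough of them. We determine how many patterns $N$ such synapses can learn, and whether a better teacher could teach them more. We consider one neuron and two equally large classes of independent random binary patterns with fixed coding level $f\le 1/2$. With inhibition at half the maximal weight, zero threshold, a balanced initial state, and a transition probability $q\ll N^{-1/2}$, the stop-learning rule of Senn and Fusi has the sharp capacity $p_c=M(\kappa)\sqrt{N(1-f)/f}$ for error-free storage. Here $\kappa\ge0$ is the normalized margin and $M$ is the gaussian Mills ratio. Below $p_c$, the rule converges after $O(1/q)$ updates for any presentation order. Above $p_c$, no order-preserving local rule stores the patterns within $\exp(N^\alpha)$ presentations, for some absolute $\alpha>0$. This holds even if the presentation order and the transition probabilities are chosen by a teacher who sees all patterns and all synapses. Within this class of rules, the stop-learning condition is therefore optimal, including the leading constant.

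## 1 Introduction

A synapse with two stable states can acquire new information only by overwriting old information. Forgetting can be slowed by letting each stimulus switch only a small random fraction of the synapses (Tsodyks, 1990; Amit & Fusi, 1994; Brunel, Carusi, & Fusi, 1998). At a fixed coding level, signal-to-noise analyses of such learning give a memory span of order $\sqrt N$ for $N$ synapses. General upper bounds on the memory trace are also known (Lahiri & Ganguli, 2013). These results assume that the plasticity events do not depend on what has already been learned.

Senn and Fusi (2005a) studied what happens when they do. In their rule, synapses are modified only if the neuron does not yet give the desired response. They proved that the mean field version of this rule, with continuous bounded weights, learns every linearly separable task. They also proved that the two-state version converges with high probability if $N$ is large enough for the given separation margin (Senn & Fusi, 2005b). The mechanism was proposed as a general remedy against forgetting (Fusi & Senn, 2006) and was implemented with spike-driven synapses (Brader, Senn, & Fusi, 2007).

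The convergence theorem does not determine a capacity, because the margin of random patterns shrinks as patterns are added (see the discussion in Baldassi, Braunstein, Brunel, & Zecchina, 2007). Binary weights as such can store a number of patterns proportional to $N$, and algorithms with access to additional variables can find such weights (Kim & Roche, 1998; Baldassi et al., 2007; Jo & Lee, 2026). Feedback might conceivably do the same for plain two-state synapses. The signal-to-noise argument does not exclude this, since a teacher who observes the noise can correct it, or wait until it is favorable.

Here we compute the capacity of the stop-learning rule for independent random patterns, including its constant. We then show that no feedback improves on it, as long as the synapses switch independently and obey a monotonicity condition that holds for ordinary potentiation and depression. The square root scale is familiar from learning without feedback. The new results are the exact threshold and its validity for arbitrary adaptive teachers over stretched exponential times.

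## 2 The Model

**2.1 Neuron Model.** A neuron has $N$ excitatory synapses $J_j\in\{0,1\}$ and a fixed global inhibition $g_I\in(0,1)$. A pattern $\xi^\mu\in\{0,1\}^N$ produces the current $h^\mu=\frac1N\sum_j(J_j-g_I)\xi_j^\mu$, which is compared with a threshold $\theta_\circ$.

**2.2 Training Protocol.** There are $p$ patterns. Half have the label $y^\mu=+1$, and half have $y^\mu=-1$. The activities $\xi^\mu_j$ are independent and equal 1 with a fixed probability $f\in(0,1/2]$. The initial synaptic state is independent of the patterns. Put $s=\sqrt{f(1-f)}$ and fix $\kappa\ge0$. The patterns are *stored* if

$$u^\mu:=\frac{2\sqrt N}{s}\,y^\mu(h^\mu-\theta_\circ)>\kappa\qquad\text{for all }\mu. \tag{2.1}$$

For $g_I=1/2$, this measures the margin in standard deviations of the current. The case $\kappa=0$ is plain correct classification.

**2.3 Synaptic Dynamics.** The *stop-learning rule* does nothing if the presented pattern has $u^\mu>\kappa$. Otherwise it makes an *update*. Each synapse with $\xi^\mu_j=1$ is then, independently with probability $q$, set to 1 if $y^\mu=+1$ and to 0 if $y^\mu=-1$. This is the stochastic rule of Senn and Fusi (2005a, section 2.3).

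We compare it with a much larger class. At each presentation, a *teacher* chooses one of the patterns $\mu$ and four probabilities $q^\pm(0),q^\pm(1)$. Independently across synapses, a depressed synapse is potentiated with probability $q^+(\xi_j^\mu)$, and a potentiated synapse is depressed with probability $q^-(\xi^\mu_j)$. We require

$$q^+(\xi)+q^-(\xi)\le1,\qquad \xi=0,1. \tag{2.2}$$

This says that a synapse that starts potentiated is at least as likely to end potentiated as one that starts depressed. We call such a rule *local and order-preserving*. The teacher may be randomized, has unlimited memory and computing power, and knows all patterns and the entire history of every synapse.

## 3 Results

Let $\Phi$ be the standard normal distribution function, and define

$$p_c=M(\kappa)\sqrt{\frac{N(1-f)}{f}},\qquad M(\kappa)=\frac{1-\Phi(\kappa)}{\Phi'(\kappa)}. \tag{3.1}$$

At zero margin, $p_c=\sqrt{\pi N(1-f)/(2f)}$. Below, $\varepsilon>0$ is fixed, and the statements hold *with high probability*, that is, with probability tending to 1 as $N\to\infty$.

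**3.1 Stop-Learning Converges Quickly Below the Critical Load.** Let $g_I=1/2$, $\theta_\circ=0$, and $q=o(N^{-1/2})$. Suppose that the numbers of initially potentiated and depressed synapses differ by at most $\sqrt N\log N$. If $p\le(1-\varepsilon)p_c$, the rule stores all patterns after $O(1/q)$ updates, in whatever order they are repeatedly presented. On average, each synapse switches a bounded number of times. This is theorem 1 in the appendix.

**3.2 No Order-Preserving Rule Exceeds the Critical Load.** If $(1+\varepsilon)p_c\le p\le N$, no teacher using a local order-preserving rule stores the patterns at any time during the first $\exp(N^\alpha)$ presentations. This holds for any fixed $g_I\in(0,1)$, even if the threshold is chosen after training. This is theorem 2 in the appendix. Since the stop-learning rule belongs to the class, $p_c$ is both its own capacity and the largest capacity in the class.

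**3.3 Sketch of the Proof.** Measure time in units of $1/q$ updates. Learning other patterns makes a stability $u^\nu$ decay at rate $f$ and diffuse with variance $2f$ per unit time. The pattern being learned is pushed upward at speed $s\sqrt N$. The stop-learning rule pushes only patterns below $\kappa$. At the largest sustainable load, the stabilities should therefore follow a gaussian truncated at $\kappa$, whose mean is $1/M(\kappa)$. Equating the total decay $fp/M(\kappa)$ with the push $s\sqrt N$ gives equation 3.1.

To prove convergence, we construct a potential $\psi$ whose derivative is essentially $M$. The sum of $\psi$ over the stabilities is bounded above, but it increases on average as long as learning continues. We show that the cross talk between patterns, and the fluctuations of the balance between excitation and inhibition, do not affect this increase to leading order.

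For the converse, we split each final stability into a signal and a noise. Every plastic event adds to both. If $V$ is the accumulated variance of the noise that survives until the end, the total signal satisfies, to leading order,

$$\sum_\nu|d(\text{signal}^\nu)|\le\frac sf\sqrt N\;d\sqrt V \tag{3.2}$$

for every teacher, after a negligible set of patterns is discarded. The main difficulty is that the teacher's later choices decide which part of the earlier noise survives. We show that all possible futures can be approximated by a small family, so that the surviving noise is gaussian across patterns for all of them at once. A stopping argument for Brownian motion then shows that no use of the budget 3.2 beats the truncated gaussian.

**3.4 Binary and Analog Synapses Have Different Capacities.** The failure above $p_c$ is dynamical. Let $p=o(N/\log N)$ and $S_j=\sum_\nu y^\nu(\xi_j^\nu-f)/(s\sqrt p)$. Then $\|S\|^2=(1+o(1))N$, and concentration gives

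$$y^\mu\xi^\mu S/N=s/\sqrt p+O\big(\sqrt{\log N/N}\big)\qquad\text{for all }\mu.$$

The patterns are thus separable with a margin $\epsilon_{\rm sep}$ of order $p^{-1/2}$, and the mean field rule learns them in $O(p^2)$ updates (Senn & Fusi, 2005a, theorem 1). The same computation shows that the binary weights obtained from the signs of $S_j$, with ties broken at random, store them (cf. Sompolinsky, 1986).

Theorem 2 says that the stochastic rule fails to find any such weights once $p\ge(1+\varepsilon)p_c$. In particular, a margin-based guarantee of convergence in polynomial time for two-state synapses must require $N$ to be at least of order $\epsilon_{\rm sep}^{-4}$.

## 4 Discussion

**4.1 One Bit of Feedback Is Enough.** Apart from the label, the stop-learning rule uses only the information of whether the current response is good enough. Graded error signals, learning rate schedules, replay of difficult patterns, and plasticity of inactive synapses are all covered by theorem 2 whenever condition 2.2 holds. None of them increases the capacity to leading order.

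**4.2 Relation to Other Threshold Results.** The picture in section 3.3 resembles Aldous's problem of sharing a fixed drift among Brownian particles. There, pushing the lowest particle is asymptotically optimal (Tang & Tsai, 2018). In that problem, the independent noises and the budget are given. Here both must be derived, because the teacher influences them.

A Brownian control problem also determines the threshold for algorithms that fix binary weights one at a time, after seeing a synapse's inputs in all patterns (Jo & Lee, 2026). Such algorithms address individual synapses. They have a quadratic drift budget and a capacity linear in $N$.

**4.3 What Is Not Covered.** Our results concern error-free storage of independent patterns in equally large classes. They do not cover coding levels that vanish with $N$, hidden synaptic states, interacting synapses, specially designed training stimuli, or rules that violate condition 2.2. We have not optimized the exponent $\alpha$.

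## Appendix

### A.1 Elementary Steps and the Mean Field

*Reduction to elementary steps.* Write $W_j=2J_j-1$ and condition on the initial state $W_0$. The *type* of synapse $j$ is

$$\omega_j=(\xi^1_j,\dots,\xi_j^p,W_{0,j})\in\Omega=\{0,1\}^p\times\{\pm1\}.$$

A *subcube* of depth $k$ is a subset of $\Omega$ obtained by fixing $k$ of the coordinates $\xi^\mu$. In *step* $n$, the teacher names a sign $\sigma_n$ and a subcube $H_n$ of depth 1, which fixes the coordinate of some pattern $\mu_n$. A synapse $i_n$ is drawn uniformly, and it is set to $\sigma_n$ if its type is in $H_n$. We call this a step on $\mu_n$.

Repeating one instruction a Poisson number of times, with mean $-N\log(1-q)$, sets each synapse in $H$ to $\sigma$ independently with probability $q$. One may stop repeating once all synapses have been drawn, which also covers $q=1$. This takes at most $N^2$ steps, except with probability $Ne^{-N}$.

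A presentation obeying condition 2.2 consists of four such operations. For each input value, first set to $-1$ with probability $q^-/(1-q^+)$, reading $0/0$ as 0, and then set to $+1$ with probability $q^+$.

It thus suffices to study $T_*$ steps in which $(H_n,\sigma_n)$ is determined by the past $\mathcal F_{n-1}$. The past includes the patterns and the teacher's randomness. A process that ends early is continued arbitrarily.

*Notation.* Assume $p\le N$. We identify a function $v$ on $\Omega$ with the vector $(v(\omega_j))_j$, and write $\langle\cdot\rangle$ for the average over synapses. Products of vectors are componentwise.

Let $P$ be the expectation on $\Omega$ under which the coordinates are independent, the $\xi^\mu$ have mean $f$, and the last coordinate has the empirical law of $W_0$. Then $E\langle v\rangle=Pv$. The norm $\|\cdot\|_2$ refers to $P$. Put

$$x^\mu=(\xi^\mu-f)/s,\qquad\partial_\mu v=v|_{\xi^\mu=1}-v|_{\xi^\mu=0},\qquad\text{so that}\quad P(x^\mu v)=sP(\partial_\mu v).$$

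The symbol $\tilde O$ hides an absolute power of $\log(NT_*)$ and constants that depend on the fixed parameters.

We use the inequalities of Hoeffding, Azuma, and Bernstein (for the subgaussian and subexponential versions, see Vershynin, 2018). We also use two bounds on the probability that a martingale moves by $z$ while its accumulated conditional variance is at most $\Sigma$. This probability is at most $\Sigma/z^2$. If the increments are bounded by $R$, it is at most $2\exp(-z^2/(2\Sigma+2Rz))$ (Freedman, 1975).

*The mean field.* Let $m_0$ be the last coordinate of $\Omega$. Define functions $m_n$ on $\Omega$ and vectors $D_n$ by

$$m_n=m_{n-1}+\tfrac1N1_{H_n}(\sigma_n-m_{n-1}),\qquad W_n=W_{n-1}+\tfrac1N1_{H_n}(\sigma_n-W_{n-1})+D_n.$$

The $D_n$ are martingale differences, supported on $H_n$, with $\sum_j|D_{n,j}|\le4$. For a final time $T$, put $d_n=\prod_{n<k\le T}(1-1_{H_k}/N)$. Then

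$$W_T-m_T=\sum_{n\le T}d_nD_n,\qquad \frac1N\sum_{n\le T}d_n1_{H_n}\le1. \tag{A.1}$$

The first sum is not a martingale, because $d_n$ depends on later instructions.

*Reading the instructions backward.* The following device is a version of the backward construction for interacting particle systems (Liggett, 1985). Fix the trajectory and $T$. Mark each step independently with probability $1/N$, and write $\hat E$ for the average over marks. Let $C_n$ be the set of types outside all marked $H_k$ with $n<k\le T$. Then

$$d_n=\hat E1_{C_n},\qquad m_T=\hat Em^\circ,\qquad m^\circ=1_{C_0}m_0+\sum_{n\text{ marked}}\sigma_n1_{C_n\cap H_n}.$$

Call a marked step a *cut* if $H_n\cap C_n\neq\emptyset$. As $n$ decreases, $C_n$ changes only at cuts, where its depth grows by one or it becomes empty. The function $m^\circ$ is a decision list (Rivest, 1987). It returns the sign of the latest cut whose $H_n$ contains the given type, or $m_0$ if there is none.

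We truncate after $K=\lceil f^{-1}\log N\rceil$ cuts. Put $\hat w_n=1_{C_n}$ if $(n,T]$ contains fewer than $K$ cuts, and $\hat w_n=0$ otherwise. Define $\hat m$ like $m^\circ$, with $\hat w_n$ in place of $1_{C_n}$.

The functions $\hat w_n$ and $\hat m$ are determined by a *record*, which lists the times and instructions of at most $K$ cuts. Over all trajectories, there are only $\exp(\tilde O(1))$ possible records.

Let $C_*$ be the set left after the $K$th cut, and let it be empty if there is no such cut. Truncation changes the functions only on $C_*$, and $P(1_{C_*})\le(1-f)^K\le1/N$. Finally, let $\ell$ count the steps with $\hat w_n1_{H_n}\not\equiv0$. Going backward, each such step is a cut with probability $1/N$, so $\hat E\ell\le KN$.

**Lemma 1.** *Let $\mathcal V$ be a deterministic finite family of functions $\Omega\to[-1,1]$, and let $\lambda=1+\log|\mathcal V|$. With high probability, for all $v\in\mathcal V$, all $n\le T\le T_*$, and all markings,*

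$$\sum_{k\le n}\langle v\hat w_kD_k\rangle=\tilde O\big(\sqrt{\lambda\ell}/N\big),\qquad |\langle v\rangle-Pv|+|\langle v\hat m\rangle-P(v\hat m)|=\tilde O\big(\sqrt{\lambda/N}\big), \tag{A.2}$$

$$\langle vW_T\rangle-P(vm_T)=\hat E\Big[\sum_{k\le T}\langle v\hat w_kD_k\rangle+\langle v\hat m\rangle-P(v\hat m)\Big]+\tilde O(1/N)=\tilde O\big(\sqrt{\lambda/N}\big). \tag{A.3}$$

**Proof.** Fix $v$, a subcube $C$ of depth at most $K$, and a starting time. By Azuma's inequality, the sum of $\langle v1_CD_k\rangle$ over the next $\ell'$ steps with $H_k\cap C\ne\emptyset$ is $\tilde O(\sqrt{\lambda\ell'}/N)$. A union bound makes this simultaneous over all choices, including $\ell'$. The other steps contribute zero.

Where it is nonzero, $\hat w_k$ is a fixed subcube indicator on each of at most $K$ intervals. This gives the first bound in equation A.2. The second follows from Hoeffding's inequality and a union bound over records.

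The number of synapses in a subcube of depth $K$ is binomial with mean at most 1. A union bound therefore gives $\langle1_{C_*}\rangle=\tilde O(1/N)$. If $n_*$ is the time of the $K$th cut, the marks before $n_*$ are independent of those already read. Hence equation A.1, applied at time $n_*-1$, gives

$$\sum_n(d_n-\hat E\hat w_n)D_n=\hat E\big[1_{C_*}(W_{n_*-1}-m_{n_*-1})\big],\qquad\frac1N\sum_n(d_n-\hat E\hat w_n)1_{H_n}\le\hat E1_{C_*}. \tag{A.4}$$

Together with $|m_T-\hat E\hat m|\le\hat E1_{C_*}$ and $\hat E\ell\le KN$, this proves equation A.3. ∎

We always apply the lemma to the functions $1_C$ and $m_01_C$ with $C$ of depth at most $2K+3$, for which $\lambda=\tilde O(1)$. By linearity, it then covers bounded functions of three coordinates.

In particular, $\langle x^\mu x^\nu\rangle=\delta_{\mu\nu}+\tilde O(N^{-1/2})$. For any set of $O(\sqrt N)$ patterns, the absolute row sums of this matrix are $\tilde O(1)$. Thus, for all vectors $a$ and $e$,

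$$\Big\langle\Big(\sum_\nu a_\nu x^\nu\Big)^2\Big\rangle\le\tilde O(1)\sum_\nu a_\nu^2,\qquad\sum_\nu\langle x^\nu e\rangle^2\le\tilde O(1)\langle e^2\rangle. \tag{A.5}$$

### A.2 Convergence Below the Critical Load

**Theorem 1.** *Fix $f\in(0,1/2]$, $\kappa\ge0$, and $\varepsilon>0$. In the model of section 2, let $g_I=1/2$, $\theta_\circ=0$, $0<q=o(N^{-1/2})$, $|\sum_jW_{0,j}|\le\sqrt N\log N$, and $p\le(1-\varepsilon)p_c$. There is a constant $t_\circ=t_\circ(f,\kappa,\varepsilon)$ such that, for any presentation order, even an adaptive one, the stop-learning rule makes at most $t_\circ/q$ updates with high probability. If every pattern keeps being presented, the patterns are stored after the last update.*

**Proof.** Let $t$ be a large fixed integer and $T_*=tN$. Each update consists of a Poisson number of steps with $H_n=\{\xi^{\mu_n}=1\}$ and $\sigma_n=y^{\mu_n}$. With high probability, the first $\lceil2t/q\rceil$ of these Poisson numbers sum to more than $tN$, and all of them are $o(\sqrt N)$.

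It therefore suffices to derive a contradiction, outside an event of vanishing probability, from the assumption that the rule executes $tN$ steps. Write

$$u^\nu_n=U_n^\nu+y^\nu c_n,\qquad U^\nu_n=y^\nu\sqrt N\langle x^\nu W_n\rangle,\qquad c_n=(f/s)\sqrt N\langle W_n\rangle.$$

A step changes these quantities by $O(N^{-1/2})$. The update condition therefore gives

$$U_{n-1}^{\mu_n}+\sigma_nc_{n-1}\le\kappa+o(1)\qquad(n\le tN). \tag{A.6}$$

*The neuron stays balanced.* By lemma 1,

$$U^\nu_n=s\sqrt N\,P(y^\nu\partial_\nu m_n)+\tilde O(1).$$

A step on $\mu\ne\nu$ multiplies $y^\nu\partial_\nu m$ by $1-\xi^\mu/N$. A step on $\nu$ adds the nonnegative function $(1-y^\nu m|_{\xi^\nu=1})/N$. Hence $y^\nu\partial_\nu m_n\ge0$ and $U_n^\nu\ge-\tilde O(1)$.

Equation A.6 now gives $\sigma_nc_{n-1}\le\tilde O(1)$. Step $n$ can move $c$ only in the direction $\sigma_n$, and $c_0=\tilde O(1)$. It follows that $c_n=\tilde O(1)$ throughout, and so $Pm_n=\tilde O(N^{-1/2})$.

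*No pattern is used often.* Let $N\tau_\nu$ be the number of steps on $\nu$. Just before each of them, equation A.6 gives $P(y^\nu\partial_\nu m)=\tilde O(N^{-1/2})$. The function added at that step therefore has mean at least $1/(2N)$. Later steps multiply it by a factor of at least $e^{-2t}$. Applying this just before the last step on $\nu$, we get $\tau_\nu=\tilde O(N^{-1/2})$.

The list $m^\circ$ depends on $\xi^\nu$ only if some step on $\nu$ is marked. Thus $|\partial_\nu m_n|\le2\tau_\nu$, and $|\partial_\mu\partial_\nu m_n|\le4\tau_\mu\tau_\nu$ for $\mu\neq\nu$. By lemma 1, every bounded function $v$ of at most three coordinates $\xi^\mu$ satisfies

$$\langle vW_n\rangle=\tilde O(N^{-1/2}),\qquad\langle v(\sigma-W_n)\rangle=\sigma Pv+\tilde O(N^{-1/2})\qquad(\sigma=\pm1). \tag{A.7}$$

In particular, all $U_n^\nu$ are $\tilde O(1)$.

*Bounding the cross talk.* Define $R_n^{\mu\nu}(\sigma)=\sqrt N\langle x^\mu x^\nu(\sigma-W_n)\rangle$ for $\mu\ne\nu$, and $R_n^{\mu\mu}=0$. Each entry is $\tilde O(1)$. We claim that, simultaneously for all $a,a'$,

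$$\Big|\sum_{\mu,\nu}a_\mu a'_\nu R_n^{\mu\nu}(\sigma)\Big|\le\tilde O(N^{3/4})\,\|a\|_\infty\|a'\|_\infty. \tag{A.8}$$

It suffices to treat the $4^p$ pairs of sign vectors. Put $v=N^{-1/2}\sum_{\mu\ne\nu}a_\mu a'_\nu x^\mu x^\nu$. Since $p=O(\sqrt N)$, this is a product of two subgaussian variables plus a bounded term. It has uniformly exponential tails.

Let $v'=v1_{\{|v|\le\log^2N\}}$. Then $P|v-v'|\le1/N$, and Bernstein's inequality gives $\langle|v-v'|\rangle=O(N^{-1/4})$ for all pairs. Lemma 1, applied to the functions $v'/\log^2N$ with $\lambda=O(\sqrt N)$, yields

$$\langle v(\sigma-W_n)\rangle=P(v(\sigma-m_n))+\tilde O(N^{-1/4}).$$

Here $Pv=0$ and $|P(vm_n)|\le4t^2/\sqrt N$. This proves equation A.8.

*The potential.* The function $M(u)=\int_0^\infty e^{-uz-z^2/2}dz$ is positive, decreasing, and convex, with $M'=uM-1$. Let $\chi_0$ equal $M$ on $[\kappa,\infty)$, and continue it by its tangent below $\kappa$.

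For $u\le\kappa$, we have $u\chi_0(u)\le\kappa M(\kappa)$. This is clear for $u\le0$. For $0\le u\le\kappa$, it holds because $\chi_0\le M$ and $uM=1+M'$ is increasing. Hence $\chi_0'-u\chi_0\ge-1$ everywhere.

Put $\chi(u)=\chi_0(u)-\varepsilon'u$. Since $fp\le(1-\varepsilon)sM(\kappa)\sqrt N$, we can fix $\varepsilon',\gamma>0$, independent of $t$, such that

$$\chi'-u\chi\ge-1-\varepsilon',\qquad s\sqrt N\chi(\kappa)-(1+\varepsilon')fp\ge\gamma\sqrt N. \tag{A.9}$$

The function $\chi$ is convex and decreasing, and $\chi'$ is bounded and Lipschitz. Its primitive $\psi(u)=\int_0^u\chi$ is bounded above and is at least $-O(1+u^2)$.

Set $\Psi_n=\sum_\nu\psi(U_n^\nu)$. The $U_0^\nu$ are independent, with unit variance and bounded fourth moments. So, with high probability,

$$\Psi_{tN}-\Psi_0\le\gamma'\sqrt N,\qquad\text{with }\gamma'\text{ independent of }t. \tag{A.10}$$

*The expected progress.* Consider step $n$, with pattern $\mu$ and sign $\sigma$. All expectations here are conditional on the past. The change of $U^\nu$ is $y^\nu N^{-1/2}x^\nu_i\xi_i^\mu(\sigma-W_i)$, where $i=i_n$.

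Equation A.7 and $\xi^\mu=f+sx^\mu$ give $NE\Delta U^\mu=s\sqrt N+\tilde O(1)$. For $\nu\ne\mu$, they give

$$NE\Delta U^\nu=-fU^\nu+y^\nu\big(f\sigma\sqrt N\langle x^\nu\rangle+sR^{\mu\nu}(\sigma)\big),\qquad NE(\Delta U^\nu)^2=2f+\tilde O(N^{-1/2}).$$

Put $\zeta_\nu=y^\nu\chi(U^\nu)=\tilde O(1)$. Taylor's formula and equation A.9 yield

$$NE\Delta\Psi\ge s\sqrt N\chi(U^\mu)-(1+\varepsilon')fp+I_n-\tilde O(1), \tag{A.11}$$

where the interference term is

$$I_n=\sum_\nu\zeta_\nu\big(f\sigma\sqrt N\langle x^\nu\rangle+sR^{\mu\nu}(\sigma)\big).$$

*The interference averages out.* Divide time into $O(N^{1/6})$ blocks of at most $N^{5/6}$ steps. Let $v$ be $1$, $x^\nu$, or $x^\mu x^\nu$ with $\mu\ne\nu$. Within a block, Azuma's inequality and equation A.7 give

$$\langle v(W_{n'}-W_n)\rangle=\frac1N\sum_{n<k\le n'}\sigma_kP(v\xi^{\mu_k})+\tilde O(N^{-7/12}).$$

The three choices of $v$ show, respectively, that within a block

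$$\sum_k\sigma_k=\tilde O(\sqrt N),\qquad\sum_\nu|U^\nu_{n'}-U^\nu_n|=\tilde O(N^{5/12}),\qquad R_{n'}^{\mu\nu}-R_n^{\mu\nu}=\tilde O(N^{-1/12}).$$

Freezing $\zeta$ and the matrices $R(\pm1)$ at the start of the block thus changes each $I_n$ by $\tilde O(N^{5/12})$.

After freezing, the first part of $I_n$ contributes $\tilde O(1)$ per block to $N^{-1}\sum I_n$. The second part contributes $\tilde O(N^{1/4})$ per block. This follows from equation A.8, applied to each class with $a'=\zeta$ and $0\le a_\mu\le\tau_\mu$. Altogether,

$$\frac1N\sum_{n\le tN}I_n=\tilde O(N^{5/12}).$$

*The imbalance averages out.* By convexity and equation A.6,

$$\chi(U_{n-1}^{\mu_n})\ge\chi(\kappa)+|\chi'(\kappa)|\,\sigma_nc_{n-1}-o(1).$$

Equation A.7 gives $E\Delta c=(f^2/s)\sigma_nN^{-1/2}+\tilde O(1/N)$. Sum the identity $\Delta(c^2)=2c\Delta c+O(1/N)$ over all steps. The martingale part has total conditional variance $\tilde O(1)$, and $c^2=\tilde O(1)$. Hence $\sum_n\sigma_nc_{n-1}=\tilde O(\sqrt N)$ with high probability.

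*Learning must stop.* By equation A.5, the conditional variance of $\Delta\Psi$ is $\tilde O(p/N)$. The martingale part of $\Psi_{tN}$ is therefore $\tilde O(N^{1/4})$ with high probability. Summing equation A.11 now gives

$$\Psi_{tN}-\Psi_0\ge(t\gamma-o(1))\sqrt N.$$

For $t>\gamma'/\gamma$, this contradicts equation A.10. We may take $t_\circ=2t+1$. ∎

### A.3 Failure of All Order-Preserving Rules Above the Critical Load

**Theorem 2.** *There is an absolute constant $\alpha>0$ with the following property. Fix $f\in(0,1/2]$, $g_I\in(0,1)$, $\kappa\ge0$, and $\varepsilon>0$. In the model of section 2, let $(1+\varepsilon)p_c\le p\le N$, and let any teacher train the neuron subject to condition 2.2. With high probability, none of the states reached in the first $\exp(N^\alpha)$ presentations stores the patterns, for any threshold $\theta_\circ$.*

Take $T_*=\lceil4N^2\exp(N^\alpha)\rceil$. Choose $\alpha$ so small that every factor $\tilde O(1)$ below is at most $N^{1/1000}$ for large $N$. Put $\eta=N^{-1/100}$ and $g=2g_I-1\in(-1,1)$.

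Fix a set $\mathcal S$ of $(1+\varepsilon/2+o(1))p_c$ patterns, half from each class. We show that even these cannot all be stored. The teacher may use all $p$ patterns.

*Signal and noise.* Fix $T\le T_*$. A threshold that separates the classes has $|\theta_\circ|\le1$. We can therefore write

$$u_T^\nu=y^\nu\big(\sqrt N\langle x^\nu(W_T-g)\rangle+c\big),$$

where $c=O(\sqrt N)$ does not depend on $\nu$. For $0\le n\le T$, define

$$A_n^\nu=y^\nu s\sqrt N\,P(d_n\partial_\nu m_n),\qquad V_n=P\big(d_n^2(1-m_n^2)\big),$$

$$\hat B_n^\nu=y^\nu\sqrt N\sum_{k\le n}\langle x^\nu\hat w_kD_k\rangle,\qquad z^\nu(F)=y^\nu\sqrt N\big(\langle x^\nu(F-g)\rangle-P(x^\nu F)\big).$$

Let $B_n^\nu=\hat E\hat B^\nu_n$, $z^\nu=\hat Ez^\nu(\hat m)$, and

$$X_n^\nu=y^\nu c+z^\nu+A_n^\nu+B_n^\nu.$$

Here $A$ is the surviving signal, $B$ is the surviving switching noise, and $z$ comes from the random overlaps of the patterns. We have $A_0=B_0=V_0=0$. By lemma 1, $X_T^\nu=u_T^\nu+o(1)$, and $z^\nu$ and $B_n^\nu$ are $\tilde O(1)$.

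With $\rho_n=1-\sigma_nm_{n-1}\in[0,2]$, the recursion for $m_n$ gives

$$V_n-V_{n-1}=\frac2N\Big(1-\frac1N\Big)P(d_n^21_{H_n}\rho_n)\in[0,4/N]. \tag{A.12}$$

We need one further bound. The value of a list $m^\circ$ at a type depends only on the coordinates tested before the list returns. More than $k$ coordinates are tested with $P$-probability at most $(1-f)^k$. Hence $\|\sum_\nu|\partial_\nu m^\circ|\|_2=O(1)$. Every $m_n$ is an average of such lists, so for every function $w$,

$$\sum_\nu P|w\,\partial_\nu m_n|=O(\|w\|_2). \tag{A.13}$$

**Lemma 2.** *For any instructions and any $T$, one can discard $O(\eta^{-1}\log N)$ patterns so that the remaining ones satisfy, for all $n\le n'\le T$,*

$$\sum_\nu|A^\nu_{n'}-A^\nu_n|\le\frac sf\sqrt N\big(\sqrt{V_{n'}}-\sqrt{V_n}\big)+O\big(\sqrt{\eta N}\log N\big).$$

**Proof.** Let $n_\circ$ be the first $n$ with $Pd_n\ge\eta$. If $n_\circ>0$, then $Pd_{n_\circ}\le2\eta$. Equation A.13 then gives $\sum_\nu|A_n^\nu|=O(\sqrt{\eta N})$ for $n\le n_\circ$. It remains to treat the steps after $n_\circ$. Let $N\tau_\nu$ of them be on $\nu$.

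The function $d_{n_\circ}$ is a product of functions of single coordinates. The factor for $\nu$ has mean at most $1-f(1-e^{-\tau_\nu/2})$. Since $Pd_{n_\circ}\ge\eta$, we get $\sum_\nu\min(\tau_\nu,1)=O(\log N)$.

Discard $\nu$ if $\tau_\nu>\eta$ or $P|\partial_\nu m_{n_\circ}|>\eta$. By the last bound and equation A.13, this removes $O(\eta^{-1}\log N)$ patterns. The others occupy $O(N\log N)$ steps in total. For $n\ge n_\circ$, they satisfy $|\partial_\nu d_n|\le\eta$ and $P|\partial_\nu m_n|\le3\eta$.

A step on another pattern leaves $d_n\partial_\nu m_n$ unchanged. Consider a step $n$ on a retained pattern $\nu$. It changes $\partial_\nu m$ by $\pm\rho_n/N$, with $\xi^\nu$ set to the value fixed by $H_n$. Also $0\le d_n-d_{n-1}\le1/N$.

Put $a_1=P(d_n\rho_n)$ and $a_2=P(d_n^2\rho_n)$. The bounds on the dependence on $\xi^\nu$, together with $P(1_{H_n})\ge f$, give

$$|\Delta A^\nu|=sN^{-1/2}\big(a_1+O(\eta)\big),\qquad N\Delta V\ge2fa_2-O(\eta).$$

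Since $1-m_{n-1}^2=2\rho_n-\rho_n^2$, Jensen's inequality gives

$$V_n\le2a_2-a_1^2+O(1/N).$$

Therefore

$$2a_1\sqrt{V_n+\eta}\le a_1^2+V_n+\eta\le N\Delta V/f+O(\eta).$$

By concavity of the square root,

$$a_1\le\frac Nf\big(\sqrt{V_n}-\sqrt{V_{n-1}}\big)+O(\sqrt\eta).$$

Summing over the $O(N\log N)$ steps proves the lemma. ∎

Let $Z$ be a standard gaussian, and put $\varphi(a,V)=E(a+\sqrt VZ)_+$. This function is 1-Lipschitz in $a$, and $|\varphi(a,V)-\varphi(a,V')|\le\sqrt{|V-V'|}$. Write $\operatorname{av}$ for the average over $\nu\in\mathcal S$.

**Lemma 3.** *With high probability, the following statements hold uniformly in $n\le n'\le T\le T_*$, $c=O(\sqrt N)$, and $a\in\mathbf R$.*

*(i) We have*

$$\operatorname{av}\,(a-X_n^\nu-B_{n'}^\nu+B_n^\nu)_+=\operatorname{av}\,\varphi(a-X_n^\nu,V_{n'}-V_n)+o(1).$$

*(ii) There is $V_\circ=V_\circ(T)\in[0,4]$, with $\sqrt{V_\circ}\ge\sqrt{1-V_T}-|g|-o(1)$, such that the average of $(a-z^\nu)_+$ over either class in $\mathcal S$ is $\varphi(a,V_\circ)+o(1)$.*

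**Proof.** All $X_n^\nu$ are $O(\sqrt N)$. Beyond $a=\pm N$, both sides of each statement are affine with the same slope, up to $o(1)$. We may thus restrict $a$ and $c$ to the grid $N^{-1}\mathbf Z\cap[-N,N]$.

*Compressing the future.* We use Maurey's sampling argument (Pisier, 1981). Given the trajectory and $n,n',T$, draw $L=\lceil1/\eta\rceil$ independent markings. Let $w_k$, $F$, and $\tilde B_k$ be the sample averages of $\hat w_k$, $\hat m$, and $\hat B_k$. Put

$$\tilde V=\frac2N\sum_{n<k\le n'}P(w_k^21_{H_k}\rho_k).$$

Each of the following quantities has mean $\tilde O(L^{-1/2})$ over the markings:

$$\operatorname{av}|\tilde B^\nu_n-B^\nu_n|,\qquad\operatorname{av}|\tilde B^\nu_{n'}-B^\nu_{n'}|,\qquad\operatorname{av}|z^\nu(F)-z^\nu|,$$

$$\|w_n-d_n\|_2,\qquad\|F-m_T\|_2,\qquad|\tilde V-(V_{n'}-V_n)|.$$

For the first five, this is the variance bound for a sample mean, using equation A.2 and $P(1_{C_*})\le1/N$. For the last, put $\bar d_k=\hat E\hat w_k\le d_k$. Pointwise, $w_k$ has variance at most $\bar d_k/L$. Hence

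$$\hat E|w_k^2-d_k^2|\le3d_kL^{-1/2}+2(d_k-\bar d_k),$$

and the claim follows from equations A.1, A.4, and A.12.

By Markov's inequality, there are $L$ markings for which all six quantities are $\tilde O(L^{-1/2})$ and the values of $\ell$ sum to at most $10KLN$. Call their records *good*. Define $\tilde X^\nu$ like $X_n^\nu$, with $z^\nu(F)$, $w_n$, and $\tilde B_n$ in place of $z^\nu$, $d_n$, and $B_n$. For good records, equation A.13 gives $\operatorname{av}|\tilde X^\nu-X_n^\nu|=o(1)$.

*For fixed records, the noise is gaussian.* Now fix in advance arbitrary $L$ records, the times $n,n',T$, and grid values $a$, $c$, and $V\ge\eta$. There are $\exp(\tilde O(L))$ such choices. The functions $w_k$ and $F$ are now deterministic. Thus $\tilde X$ is $\mathcal F_n$-measurable and $\tilde B$ is a martingale. Condition on patterns that satisfy equation A.5.

With $e_k=w_k1_{H_k}(\sigma_k-W_{k-1})$, put

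$$Q_k=\frac1N\sum_{n<l\le k}\langle e_l^2\rangle,\qquad Y_k=\operatorname{av}\,\varphi\big(a-\tilde X^\nu-\tilde B_k^\nu+\tilde B_n^\nu,\;V-Q_k\big).$$

Call step $k$ *active* if $w_k1_{H_k}\not\equiv0$. Only active steps change $Y$. Stop $Y$ before $V-Q_k$ falls below $\eta$ or the number of active steps exceeds $N^{1.02}$. Both conditions are predictable.

The increment of $\tilde B^\nu$ is

$$y^\nu N^{-1/2}\big((x^\nu e_k)_{i_k}-\langle x^\nu e_k\rangle\big).$$

Since $(x^\nu)^2-1$ is a constant multiple of $x^\nu$, equation A.5 gives

$$\operatorname{av}\big|E\big[(\Delta\tilde B^\nu)^2\mid\mathcal F_{k-1}\big]-\Delta Q\big|=\tilde O(N^{-5/4}).$$

We have $\partial_V\varphi=\frac12\partial_a^2\varphi$. At variances of at least $\eta$, we also have $\partial_a^l\varphi=O(\eta^{-(l-1)/2})$ for $1\le l\le4$. Taylor's formula therefore gives, at an active step,

$$|E[\Delta Y\mid\mathcal F_{k-1}]|\le N^{-1.2},\qquad|\Delta Y|=O(N^{-1/2}),\qquad E[(\Delta Y)^2\mid\mathcal F_{k-1}]=\tilde O(N^{-3/2}).$$

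The last bound uses equation A.5 for the first-order term, whose coefficients are at most $1/|\mathcal S|$ in size.

By Freedman's inequality, the stopped process satisfies $|Y_{n'}-Y_n|\le N^{-1/10}$, except with probability $\exp(-N^{1/4})$. With high probability, this holds for all $\exp(\tilde O(L))$ choices at once.

*Returning to the good records.* For good records, there are at most $10KLN<N^{1.02}$ active steps. Each $w_k^21_{H_k}$ is an average of indicators of subcubes or of the empty set. Since $(\sigma-W)^2=2(1-\sigma W)$, lemma 1 gives

$$Q_{n'}=\tilde V+\tilde O(LN^{-1/2})=V_{n'}-V_n+o(1).$$

Take for $V$ the first grid point above $Q_{n'}+\eta$. Then no stopping occurs. Statement (i) follows from $Y_{n'}=Y_n+o(1)$ and the continuity bounds for $\varphi$.

*The overlaps.* For fixed records, $F$ depends only on the initial state and at most $KL$ patterns. Condition on these patterns. For the other $\nu$, the variables $z^\nu(F)$ are independent. Each is a sum of independent centered terms of size $O(N^{-1/2})$, with total variance $V_\circ=\langle(F-g)^2\rangle$.

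The same Taylor expansion, applied term by term, gives $E(a-z^\nu(F))_+=\varphi(a,V_\circ)+o(1)$ uniformly. The variables $(a-z^\nu(F))_+-a_+$ are uniformly subgaussian. Their class averages thus concentrate within $N^{-1/10}$, except with probability $\exp(-N^{1/4})$, and we again take a union bound. The $KL$ exceptional patterns contribute $\tilde O(L/\sqrt N)$.

Finally, $F^2$ is an average of sums of at most $(K+1)^2$ terms $\pm1_C$ or $\pm m_01_C$. For good records, lemma 1 therefore gives

$$\langle F^2\rangle=P(m_T^2)+o(1)=1-V_T+o(1).$$

The triangle inequality $\sqrt{V_\circ}\ge\langle F^2\rangle^{1/2}-|g|$ completes statement (ii). ∎

**Proof of Theorem 2.** Work on the event of lemmas 1 and 3, and suppose that the patterns are stored at some time $T\le T_*$.

Remove from $\mathcal S$ the patterns discarded in lemma 2. Remove at most as many again to make the classes equally large. Each pattern contributes $\tilde O(1)$ to the differences between the two sides in lemma 3 before averaging, so that lemma remains valid.

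For the reduced set, define the mean shortfall

$$G_n(a)=\operatorname{av}(a-X_n^\nu)_+\ge0.$$

Storage implies $G_T(\kappa)=o(1)$. We show that this is impossible.

*The shortfall obeys a diffusion inequality.* Let $b=1/((1+\varepsilon/2)M(\kappa))$, the limit of $(s/f)\sqrt N/|\mathcal S|$. Lemmas 2 and 3 give, uniformly in $a$,

$$G_{n'}(a)\ge E\,G_n\big(a+\sqrt{V_{n'}-V_n}\,Z\big)-b\big(\sqrt{V_{n'}}-\sqrt{V_n}\big)-o(1). \tag{A.14}$$

By convexity of $\varphi$ in $a$, they also give

$$G_0(a)=\tfrac12\big(\varphi(a-c,V_\circ)+\varphi(a+c,V_\circ)\big)+o(1)\ge\varphi(a,V_\circ)-o(1)\ge a_+-o(1). \tag{A.15}$$

From here on the trajectory is fixed, and expectations refer only to auxiliary gaussian variables.

*Comparison with the truncated gaussian.* Define $\kappa_b$ by $M(\kappa_b)=1/b$. Since $M$ is decreasing, $\kappa_b<\kappa$. Let $r=\sqrt{V_T}\le1$, and first assume $r>0$.

Let $\beta(t)$, $0\le t\le r^2$, be a Brownian motion started at $\kappa$, and put $\varrho(t)=\sqrt{r^2-t}$. Let $\tau$ be the first time at which $\beta=\kappa_b\varrho$, or $r^2$ if there is no such time. The motion starts above this boundary, because $\kappa\ge\kappa r>\kappa_br$.

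Fix an integer $k$. By equation A.12, there are times $0=n_0\le\dots\le n_k=T$ with $\sqrt{V_{n_i}}=ir/k+o(1)$. Define $t_i$ by $\varrho(t_i)=ir/k$. By equation A.14, the sequence

$$G_{n_i}(\beta(t_i))+b\varrho(t_i),\qquad i=k,k-1,\dots,0,$$

is a supermartingale up to errors $o(1)$. Stop it at the first of the times $t_i$ that is at least $\tau$. Using $G\ge0$ and equation A.15, we obtain

$$G_T(\kappa)+br\ge E\big[b\varrho(\tau)+\beta(\tau)_+1_{\{\tau=r^2\}}\big]-b/k-o(1).$$

To evaluate the expectation, consider

$$\Gamma(a,\varrho)=\frac{\varphi(a,\varrho^2)-\Phi(\kappa_b)\,a}{1-\Phi(\kappa_b)}.$$

The process $\Gamma(\beta(t),\varrho(t))$ is a martingale. On the boundary, $\Gamma(\kappa_b\varrho,\varrho)=b\varrho$. If $\tau=r^2$, then $\beta(\tau)\ge0$ and $\Gamma(\beta(\tau),0)=\beta(\tau)$. The expectation therefore equals $\Gamma(\kappa,r)$. Moreover,

$$\Gamma(\kappa,r)-br=E[(\kappa-rZ)_+\mid Z>\kappa_b]\ge\gamma_br,$$

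where $\gamma_b=E[(\kappa-Z)_+\mid Z>\kappa_b]>0$. Since $k$ is arbitrary,

$$G_T(\kappa)\ge\gamma_br-o(1). \tag{A.16}$$

This bound is trivial for $r=0$.

*Avoiding the switching noise does not help.* Apply equation A.14 with $n=0$ and $n'=T$. Equation A.15 and lemma 3(ii) give

$$G_T(\kappa)\ge\varphi(0,V_\circ)-br-o(1)\ge\frac{\sqrt{1-r^2}-|g|}{\sqrt{2\pi}}-br-o(1). \tag{A.17}$$

Because $|g|<1$, equation A.17 bounds $G_T(\kappa)$ away from zero for $r$ below a positive constant. Equation A.16 does so for all larger $r$. This contradicts $G_T(\kappa)=o(1)$. ∎
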